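# Convergence to Global Minima for Kiefer–Wolfowitz Procedures with Signed Gains and Unbounded Spans

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in each dimension there is one deterministic sequence of gains, spans and directions for which the Kiefer–Wolfowitz recursion converges almost surely to the set of global minima of every Lipschitz function $U$ tending to infinity. The measurement errors are martingale differences whose variance may depend on the position and grow polynomially. They are assumed nondegenerate if $U$ has several global minimizers, and may vanish otherwise. The gains take both signs and the spans are unbounded. We show that bounded spans cannot do this, and that already on the line nonnegative gains tending to zero cannot either. The theorem extends to polynomially growing Lipschitz constants if $U$ is not a quadratic or a symmetric quartic on any line meeting the convex hull of the minimizers. Under further smoothness and growth conditions, with bounded variance and a single nondegenerate minimizer, a second sequence attains the rate $n^{-1/3}\log n$ in probability along a set of times of density one.

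**Keywords:** Kiefer–Wolfowitz procedures; global minima; gain sequence; simulated annealing; Lie brackets.

## 1 Introduction

The Kiefer–Wolfowitz procedure [8, 10] looks for a minimum of an unknown function $U:\mathbb R^N\to\mathbb R$ by the recursion

$$X_{n+1}=X_n-\frac{a_n}{2c_n}\big[U(X_n+c_nd_n)-U(X_n-c_nd_n)+\zeta_n\big]d_n. \tag{1.1}$$

Here $a_n$ is the gain, $c_n>0$ the span, $d_n$ a unit vector and $\zeta_n$ the error of the measured difference. We call a deterministic sequence of triples $(a_n,c_n,d_n)$ a *gain sequence*. For $N=1$, (1.1) is the original recursion of [8]. The classical conditions

$$a_n>0,\qquad c_n\to0,\qquad \sum a_n=\infty,\qquad \sum a_n^2/c_n^2<\infty \tag{1.2}$$

lead in general only to a local minimum.

Feng, Georgii and Brown [4] asked for gains that bring such procedures to the set $A$ of *global* minima, when the noise belongs to the measurements and cannot be tuned separately. They answered the question for a diffusion model with constant isotropic noise, by a time change to simulated annealing. In discrete time, annealing results are due to Kushner [9], Gelfand and Mitter [5] and Maryak and Chin [12]. Recently Jia and Ouyang [7] treated a two-point recursion driven by its own measurement errors. These annealing results give convergence in probability or in law. They use the noise to cross barriers, and they need conditions tying the noise or the schedule to $U$. Almost sure convergence is known for methods that store candidates and compare them, such as random search [19]. The recursion (1.1) stores only $X_n$ and is linear in the measurements.

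In Section 2 we show that the choice of gains alone makes (1.1) globally convergent. Theorem 2 gives a gain sequence, depending only on $N$, such that

$$\operatorname{dist}(X_n,A)\to0\quad\text{almost surely}$$

for every starting point and every Lipschitz $U$ tending to infinity. The errors are nondegenerate martingale differences with polynomially bounded variance. If the minimizer is unique, nondegeneracy is not needed, and we may take $\zeta_n=0$. Polynomially growing Lipschitz constants are allowed, apart from certain quadratic and quartic cases.

Our sequence keeps the last condition in (1.2). However, it has gains of both signs, unbounded spans and, for $N\ge2$, directions other than the coordinate axes. Two examples show why the first two features are needed. Under additional regularity conditions, Theorem 3 shows that the unusual steps can be made arbitrarily rare, and that the classical local rate then survives at most times, up to a logarithm. Section 3 gives applications. These are existence results: we obtain no useful bound on the time at which convergence sets in.

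The idea of the proof is that steps of opposite signs produce Lie brackets of the fields $U(x+c)-U(x-c)$, and these are nonlinear in $U$. We show that the brackets approximate every continuous odd functional of the restriction of $U$ to a line, provided it vanishes on a small exceptional set. The procedure can therefore follow a field that points towards the global minima.

Brackets are a standard tool in extremum seeking [3] and in the control of ensembles [1, 11], where they have been combined with the Stone–Weierstrass theorem [2]. The general criterion of [1] assumes that the Lie algebra is dense. Our main task is to prove density when the fields are built from an arbitrary unknown function. Negative step sizes were used for a different purpose in [17].

## 2 Main Results

We write $B_r$ for the closed ball of radius $r$ about the origin, and call $U$ *coercive* if $U(x)\to\infty$ as $|x|\to\infty$.

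### 2.1 Two Counterexamples

In both examples $(\zeta_n)$ is any fixed random sequence that does not depend on $U$ or on the iterates. Independent normal errors are one case.

**Example 1 (bounded spans).** Suppose that $c_n\le C$, and that $X_n\to0$ almost surely for $U(x)=|x|$. For some $r$ the event $\{\sup_n|X_n|\le r\}$ has positive probability. If $|y|$ is large, the function $\min(|x|,\,2|x-y|-1)$ agrees with $U$ on $B_{r+C}$. On that event it has the same iterates, and they miss its minimizer $y$. With smooth functions, the same argument rules out an almost sure theorem of our kind for the Robbins–Monro procedure.

**Example 2 (nonnegative gains).** Let $N=1$, $a_n\to0$, and $a_n\ge0$ for large $n$. Suppose that (1.1) converges almost surely to the minimizer, from every starting point, for every coercive Lipschitz function with a unique minimizer.

Let $X^0_n$ and $X^\pm_n$ be the iterates from $0$ for $|x|$ and $|x|\pm\frac56x$. The errors cancel in $X_n^--X_n^+$. For large $n$ the increment of this difference is at least $-a_n/3$, and it is at least $a_n$ if $c_n\ge1$ and $|X_n^\pm|\le1/3$. The difference tends to $0$, so there is $m$ with

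$$\sum_{j=i}^n a_j\big(3\cdot1_{\{c_j\ge1\}}-1_{\{c_j<1\}}\big)\le1\qquad(n\ge i\ge m). \tag{2.1}$$

Increase $m$ so that $0\le a_n\le1/6$ for $n\ge m$ and the event $F=\{\sup_{n\ge m}|X^0_n|\le1\}$ has positive probability.

Now let $Z_n$ be the iterates for $\min(2|x|,\,2|x-20|-1)$, and put $D_n=|Z_n-X_n^0|$. Each step changes $D_n$ by at most $3a_n$. On $F$, it lowers $D_n$ by at least $a_n$ when $2\le D_n\le4$ and $c_n<1$. By (2.1), on $F\cap\{D_m<2\}$ we have $D_n\le2+\frac12+1$ for all $n\ge m$, so $Z_n$ does not tend to the minimizer $20$.

The map $Z_0\mapsto Z_m$ is the identity plus a bounded continuous function, and hence is onto. So $F\cap\{D_m<2\}$ has positive probability for some rational $Z_0$. This is a contradiction.

### 2.2 Motion along a Line

We first study what signed gains can do on a line, in continuous time and without errors.

Let $E_M$ be the set of locally Lipschitz $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $|u'(t)|\le M(1+|t|)^M$ almost everywhere. Give $E=\bigcup_M E_M$ the norm $\|u\|=\sup_te^{-|t|}|u(t)|$. Each $E_M$ is compact. Put

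$$\theta_xu(t)=u(x+t)-u(x),\qquad \check u(t)=u(-t).$$

The map $(x,u)\mapsto\theta_xu$ is continuous, and for bounded $x$ it sends $E_M$ into some $E_{M'}$.

A *control* is a finite list of pairs $(s,c)$ with $s\in\mathbb R$ and $c>0$. Its path for $u$ is obtained by solving

$$\dot x=s\,[u(x+c)-u(x-c)]$$

for one unit of time, for each pair in turn. The path for $u$ from $x$ is the translate of the path for $\theta_xu$ from $0$.

A continuous $\psi:E\to\mathbb R$ is *attainable* if for all $M$ and $\varepsilon>0$ there is $\tau_0>0$ with the following property. For each $|\tau|\le\tau_0$ there is one control whose path from $0$, for every $u\in E_M$, stays in $[-\varepsilon,\varepsilon]$ and ends within $\varepsilon|\tau|$ of $\tau\psi(u)$.

We call a function $\alpha(t-t_0)^4+\beta(t-t_0)^2+\delta$ *biquadratic*, allowing $\alpha=0$.

**Theorem 1** *There is a closed set $\mathcal D\subset E$, containing $0$ and invariant under shifts and reflection, such that:*

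*(a) every coercive $u\in\mathcal D$ is biquadratic;*

*(b) every continuous $\psi:E\to\mathbb R$ that vanishes on $\mathcal D$ and satisfies $\psi(\check u)=-\psi(u)$ is attainable.*

**Proof** Let $w=w_u$ be the convolution of $u$ with the standard normal density $\gamma$. It is entire, and by the Fourier transform $w'$ determines $u$.

Let $\mathcal P$ be the ring of real polynomials in $z_1,z_2,\dots$, with the derivation $z_j'=z_{j+1}$ and the bracket $[f,g]=fg'-f'g$. We evaluate these polynomials on $E$ by $z_j(u)=w_u^{(j)}(0)$, which gives continuous functions. For $f\in\mathcal P$ the function $f_u(x)=f(\theta_xu)$ is entire, and $(f')_u=(f_u)'$.

Let $\mathfrak g$ be the Lie algebra generated by $z_1,z_3,z_5,\dots$, and set

$$\mathfrak g_u=\{f_u:f\in\mathfrak g\},\qquad \mathcal V_u=\operatorname{span}\{w',w''',\dots\},\qquad \mathcal D=\{u:\dim\mathfrak g_u\le3\}.$$

The set $\mathcal D$ is defined by the vanishing of determinants, so it is closed. It is shift invariant. It is reflection invariant because $f_{\check u}(x)=-f_u(-x)$ for $f\in\mathfrak g$.

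*Step 1. The elements of $\mathfrak g$ are attainable.* The control $(\tau,c)$ shows that $u(c)-u(-c)$ is attainable. Concatenation of controls and uniform continuity show that the attainable functionals form a vector space. By definition, this space contains every continuous functional that it approximates uniformly on each $E_M$. For odd $j$,

$$z_j(u)=\int_0^\infty\gamma^{(j)}(-c)\,[u(c)-u(-c)]\,dc,$$

so $z_j$ is attainable.

Let $f,g\in\mathcal P$ be attainable. The derivatives of each order of $f_u$ and $g_u$ are bounded on $[-1,1]$, uniformly for $u\in E_M$. Repeat $n$ times the control for $f$ with $\tau=s/n$ and tolerance $\varepsilon'$. This gives an Euler scheme for $\dot x=f_u(x)$ with an added error of at most $\varepsilon'|s|/n$ per step.

Hence, for small $|s|$, the time $s$ flow of $f_u$ on $[-\frac12,\frac12]$ is approximated arbitrarily well by controls, uniformly in $u\in E_M$. Their paths move by at most $O(|s|)+\varepsilon'$. The flows of $f_u,g_u,-f_u,-g_u$, each run for time $\sqrt\tau$, carry $0$ to $\tau[f,g](u)+O(\tau^{3/2})$. For negative $\tau$ we exchange $f$ and $g$. Thus $[f,g]$ is attainable.

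*Step 2. Multipliers.* The set $\mathcal M=\{\varphi\in\mathcal P:\varphi\mathfrak g\subset\mathfrak g\}$ is an algebra containing the constants. Direct expansion gives

$$\sum_{\rm cyclic}[f_1,[[f_2,f_3],g]]=-2\,\mathrm{Wr}(f_1,f_2,f_3)\,g,\qquad [f,\varphi g]=f\varphi'g+\varphi[f,g],$$

where $\mathrm{Wr}$ is the Wronskian. The first identity is classical in the theory of identities of vector fields (see [16]). It follows that

$$\mathrm{Wr}(f_1,f_2,f_3)\in\mathcal M,\qquad f\varphi'\in\mathcal M\qquad(f,f_i\in\mathfrak g,\ \varphi\in\mathcal M). \tag{2.2}$$

If $u\notin\mathcal D$, then $\varphi_u$ is nonconstant for some $\varphi\in\mathcal M$. Indeed, take independent $y_1,\dots,y_4\in\mathfrak g_u$, and let $W_i$ be the Wronskian of the three other than $y_i$. By analyticity $W_i\not\equiv0$, and $\sum(-1)^iW_iy_i=0$. So the $W_i$ cannot all be constant.

*Step 3. Separation.* Let $u\notin\mathcal D$ be not even, and suppose that $\varphi(v)=\varphi(u)$ for all $\varphi\in\mathcal M$. We claim that $v=u$ or $v=\check u$.

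Choose $f=z_j$, with $j$ odd, such that $f(u)\ne0$. Let $X(t)$ and $Y(t)$ solve $\dot X=f_u(X)$ and $\dot Y=f_v(Y)$ from $0$. For $\varphi\in\mathcal M$, (2.2) shows that the analytic functions $\varphi_u(X(t))$ and $\varphi_v(Y(t))$ have the same derivatives at $0$. Hence they agree near $0$.

By Step 2, $Y$ is nonconstant, so $f(v)\neq0$. Thus $\Psi=Y\circ X^{-1}$ is a local analytic diffeomorphism fixing $0$, and $\varphi_u=\varphi_v\circ\Psi$ for all $\varphi\in\mathcal M$. Apply this both to $\varphi$ and to $g\varphi'$, with $\varphi_u$ nonconstant. Writing $\lambda=\Psi'$, we obtain

$$g_v\circ\Psi=\lambda g_u\qquad(g\in\mathfrak g). \tag{2.3}$$

If $\lambda^2\equiv1$, then $\Psi(x)=\pm x$, and (2.3) with $g=z_1$ proves the claim.

Otherwise we work on an interval where $\lambda^2\ne1$, and put $\mu=\lambda'/\lambda$. Differentiate (2.3) twice for $g=z_j$, and compare with (2.3) for $g=z_{j+2}$. The result is

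$$(\lambda^2-1)y''=\mu y'+\mu'y\qquad(y\in\mathcal V_u). \tag{2.4}$$

So $\dim\mathcal V_u\le2$. Equality holds, since otherwise $\mathfrak g_u=\mathcal V_u$ and $u\in\mathcal D$.

For a basis $y_1,y_2$ put $p=y_1y_2'-y_1'y_2\not\equiv0$ and $q=y_1'y_2''-y_1''y_2'$. By (2.4),

$$(\lambda^2-1)p'=\mu p,\qquad(\lambda^2-1)q=-\mu'p .$$

The first equation integrates to $\lambda^{-2}=1-kp^2$ with a constant $k\ne0$. Hence $\mu=kpp'/(1-kp^2)$, and the second equation becomes

$$p'^2(1+kp^2)+p\,(p''+q)(1-kp^2)=0 .$$

Since $p$ and $q$ are entire, this holds in the whole complex plane. Therefore $p'$ vanishes wherever $p$ takes one of the three values $0,\pm k^{-1/2}$.

By a theorem of Nevanlinna [6, Chapter 2], a nonconstant entire function has at most two finite values all of whose preimages are multiple. (For polynomials, count the zeros of the derivative.) So $p$ is constant, and hence so is $\lambda$. Now (2.4) gives $w_u'''=0$, which contradicts $\dim\mathcal V_u=2$.

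*Step 4. Proof of (b).* Identify two points of $E_M$ if $\mathcal M$ does not separate them. The quotient is compact and Hausdorff. By the Stone–Weierstrass theorem, $\mathcal M$ is dense in its continuous functions.

On each equivalence class, $\psi$ agrees with an element of $\mathfrak g$. If the class contains a non-even $u\notin\mathcal D$, it is contained in $\{u,\check u\}$, and a multiple of some $z_j$ with $j$ odd will do. On any other class $\psi=0$.

Given $\varepsilon>0$, we can therefore cover the quotient by finitely many open sets, above the $i$th of which $|\psi-g_i|<\varepsilon$ for some $g_i\in\mathfrak g$. Approximate a subordinate partition of unity by elements $\varphi_i\in\mathcal M$. Then $\sum\varphi_ig_i\in\mathfrak g$ is within $2\varepsilon$ of $\psi$ on $E_M$. Step 1 now gives (b).

*Step 5. Proof of (a).* Let $u\in\mathcal D$ be coercive. Then $w'$ solves a linear differential equation with constant coefficients and has polynomial growth. So it is a finite sum $\sum P_\omega(x)e^{i\omega x}$ with real $\omega$ and polynomials $P_\omega$. The same is true of every element of $\mathfrak g_u$.

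The *top term* of a non-polynomial element is its term of largest frequency $\omega>0$. Suppose two top terms were not proportional over $\mathbb C$. Their bracket would be nonzero, with the sum of their frequencies, and repeated brackets would give unbounded frequencies. This is impossible, so all top terms in $\mathfrak g_u$ are proportional.

The space $\mathcal V_u$ is invariant under $d^2/dx^2$. It therefore contains $P_0$, and a sinusoid of each positive frequency occurring in $w'$. If $w'$ is not a polynomial, it follows that $w'=P_0+s$ with a single sinusoid $s$, of frequency $\omega$ say. The top term of $[P_0,s]$ is a multiple of $(i\omega P_0-P_0')e^{i\omega x}$, so $P_0$ is constant. Then $w$, and hence $u$, is an affine function plus a sinusoid, which is not coercive.

So $w$ and $u$ are polynomials of the same even degree. The bracket of polynomials of degrees $i\ne j$ has degree $i+j-1$. Hence $\mathfrak g_u$ cannot contain polynomials of two different degrees that are both at least $2$. Applied to $w'$ and $w'''$, this shows that $u$ has degree $2$ or $4$.

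In the second case, after a translation, $w'=\alpha x^3+\beta x+\delta$. Then $\mathfrak g_u$ contains $x$ and $2w'-2\beta x-[x,w']=3\delta$. If $\delta\ne0$, it also contains the quadratic $[1,w']$, which is impossible. So $w$ is even, and $u$ is biquadratic. $\square$

### 2.3 Convergence to the Global Minima

Let $A$ be the set of global minimizers of $U$, and $\operatorname{conv}A$ its convex hull. Let $(\mathcal F_n)$ be a filtration such that $\zeta_n$ is $\mathcal F_{n+1}$-measurable. In the following conditions $L\ge1$ is a constant, which need not be known.

**(U1)** $U$ is coercive, and for each $r$ it is Lipschitz on $B_r$ with constant $L(1+r)^L$.

**(U2)** $U$ is not biquadratic on any line that meets $\operatorname{conv}A$.

**(E1)** $\mathbb E[\zeta_n\mid\mathcal F_n]=0$ and $\mathbb E[\zeta_n^2\mid\mathcal F_n]\le L(1+|X_n|+c_n)^L$.

**(E2)** $\mathbb E[\,|\zeta_n|\mid\mathcal F_n]\ge L^{-1}(1+|X_n|+c_n)^{-L}$.

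Every coercive Lipschitz function satisfies (U1) and (U2), because a Lipschitz biquadratic is constant.

**Theorem 2** *For each $N$ there is a gain sequence with $\sum(a_n^2+a_n^2/c_n^2)<\infty$ such that, for every $U$ satisfying (U1) and (U2), all errors satisfying (E1), and every $X_0\in\mathbb R^N$:*

*(i) $\operatorname{dist}(X_n,\operatorname{conv}A)\to0$ almost surely. In particular, $X_n$ converges almost surely to the global minimizer if it is unique.*

*(ii) If (E2) also holds, then $\operatorname{dist}(X_n,A)\to0$ almost surely.*

The sequence is built in stages. For a unit vector $d$ put $u_{x,d}(t)=U(x+td)-U(x)$, and let $\rho(u)$ be the distance from $u$ to $\mathcal D$. Define

$$A_\varepsilon=\{U\le\min U+\varepsilon\},\qquad \Delta_\varepsilon=\sup_{x\in A_\varepsilon}\operatorname{dist}(x,A),$$

$$O_L=\{x:\rho(u_{x,d})\ge1/L\text{ for all }d\}.$$

Let $\mathcal U_L$ be the class of functions that satisfy (U1) with constant $L$ and have $A_1\subset B_L$ and $A\subset O_L$.

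**Lemma 1** *Let $R\ge L\ge1$ and $0<\varepsilon\le1/10$. There is a finite gain sequence, of length $\ell$ say, with $\sum(a_n^2+a_n^2/c_n^2)\le\varepsilon$ and the following property. Let $U\in\mathcal U_L$ and $|X_0|\le R$, and let (E1) hold with constant $L$. Then outside an event of probability at most $\varepsilon$,*

$$\max_{n\le\ell}\operatorname{dist}(X_n,S)\le\operatorname{dist}(X_0,S)+2\Delta_\varepsilon+5\varepsilon,\qquad \operatorname{dist}(X_\ell,S)\le2\Delta_\varepsilon+5\varepsilon \tag{2.5}$$

*for $S=\operatorname{conv}A$. If (E2) holds with constant $L$, then outside this event (2.5) also holds for $S=A$ whenever $X_0,\dots,X_\ell\in O_L$.*

**Proof** We may assume that $\min U=0$. Write $B=B_{5R}$, and let $K$ denote constants depending only on $N,L,R$. All estimates are uniform over $U\in\mathcal U_L$ and over the errors. Put $T=10R^2/\varepsilon^2$. Further parameters $\eta,\sigma,\kappa,\tau,\nu$ will be chosen in this order.

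*Step 1. The field.* The profiles $u_{x,d}$ with $x\in B$ lie in one set $E_M$, and they depend on $(x,d)$ in a $K$-Lipschitz way. So there is $r\in(0,1]$ such that $\rho(u_{y,d})\ge1/(2L)$ whenever $\operatorname{dist}(y,A)\le r$. The set

$$\{\theta_tu:|t|\le10R,\ u\in E_M,\ \rho(u)\ge1/(2L)\}$$

is compact and disjoint from $\mathcal D$. Hence $\rho\ge\rho_0$ on it, for some $\rho_0\in(0,1/L]$.

Put $\chi=\min(1,\rho/\rho_0)$. For $x\in B$ we have $\chi(u_{x,d})=1$ if $x\in O_L$, or if the line $x+\mathbb Rd$ passes within $r$ of $A$.

Let $H$ be a bound for $U$ on $B$, valid for the whole class, and define

$$\psi(u)=\chi(u)\int_{\mathbb R}t|t|^{N-1}\exp\Big(-\frac{\kappa t^2}2-\kappa^2\max(u(t),-H)\Big)dt .$$

By Theorem 1, $\psi$ is attainable. Put $p_x(y)=\exp(-\kappa|y-x|^2/2-\kappa^2U(y))$. Write $\chi(x,y)=\chi(u_{x,d})$, where $d=\pm(y-x)/|y-x|$. If $\varsigma$ is surface measure on the unit sphere, polar coordinates give, for $x\in B$,

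$$G_0(x):=\frac12\int\psi(u_{x,d})\,d\ \varsigma(\mathrm dd)=e^{\kappa^2U(x)}\int(y-x)\chi(x,y)p_x(y)\,dy .$$

We now use Laplace's method, as in Pincus [14] and in consensus-based optimization [15]. For large $\kappa$ and $x\in B$,

$$\int\chi p_x\ge K^{-1}\kappa^{-2N}e^{-\kappa\operatorname{dist}(x,A)^2/2},\qquad \int_{y\notin A_\varepsilon}(1+|y-x|^2)p_x\le Ke^{-\kappa^2\varepsilon}. \tag{2.6}$$

For the first bound, integrate over the ball of radius $\kappa^{-2}$ about a nearest point of $A$.

Let $\bar y(x)$ be the barycentre of $\chi p_x$. By the first bound, a constant multiple $G$ of $G_0$ has the form

$$G(x)=\lambda(x)(\bar y(x)-x),\qquad\lambda(x)\ge1 .$$

The multiple does not depend on $U$. Let $C=\operatorname{conv}A_\varepsilon$ and $\Phi_1(x)=\frac12\operatorname{dist}(x,C)^2$. By (2.6), $\operatorname{dist}(\bar y(x),C)\le\varepsilon/2$ for large $\kappa$. Since $C$ is convex,

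$$\nabla\Phi_1\cdot G\le-\varepsilon^2/2\qquad\text{if }x\in B,\ \operatorname{dist}(x,C)\ge\varepsilon. \tag{2.7}$$

Next put $\Phi_2(x)=-\kappa^{-1}\log\int p_x$. Let $\mathbb E_x$ and $\Gamma(x)$ be the expectation and covariance for the normalized density $p_x$. Then

$$\nabla\Phi_2=x-\mathbb E_xy,\qquad\nabla^2\Phi_2=I-\kappa\Gamma .$$

The third derivatives of $\Phi_2$ are bounded on $B$ by a constant depending on $\kappa$. For large $\kappa$, (2.6) gives $|\nabla\Phi_2|\le K$ on $B$, and

$$\operatorname{dist}(x,A_\varepsilon)^2-\varepsilon^2\le2\Phi_2(x)\le\operatorname{dist}(x,A)^2+\varepsilon^2. \tag{2.8}$$

On $O_L\cap B$ we have $G=-\lambda\nabla\Phi_2$. Hence, again by (2.6),

$$\nabla\Phi_2\cdot G-\operatorname{tr}\Gamma\le-\mathbb E_x|y-x|^2\le-\varepsilon^2/2\qquad\text{if }x\in O_L\cap B,\ \operatorname{dist}(x,A_\varepsilon)\ge\varepsilon. \tag{2.9}$$

*Step 2. The gains.* The stage consists of $J=T/\tau$ identical rounds, each in two parts.

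The first part follows $G$. Approximate the integral over the sphere by a finite weighted sum, and run the corresponding controls for $\psi$ along these directions in turn. For small $\tau$ the resulting path, from any $x\in B_{4R}$, stays within $\sigma^2$ of $x$ and ends within $\sigma^2\tau$ of $x+\tau G(x)$.

Replace each pair $(s,c)$ used in direction $d$ by $\nu$ steps $(-2cs/\nu,\,c,\,d)$ of (1.1). This is an Euler scheme for the path. Until it leaves $B$, its drift is bounded and Lipschitz, and its noise is a martingale of variance $O(1/\nu)$. By the inequalities of Doob and Gronwall, the iterates converge to the path uniformly, in probability.

Take $\nu$ so large that the two bounds above hold for the iterates, with $2\sigma^2$ in place of $\sigma^2$, with conditional probability at least $1-\varepsilon/(4J)$.

The second part uses the errors to break ties between minimizers. Put $h=\sigma\sqrt\tau$. For each coordinate vector $e_i$ take the two steps $(-2h,1,e_i)$ and $(2h,1,e_i)$. If their errors are $\zeta,\zeta'$ and the iterates stay in $B$, their total displacement is

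$$h(\zeta-\zeta')e_i+\text{a vector of length at most }Kh^2(1+|\zeta|). \tag{2.10}$$

For the whole stage, $\sum(a_n^2+a_n^2/c_n^2)=16N\sigma^2T+O(1/\nu)$. This is at most $\varepsilon$ for small $\sigma$ and large $\nu$.

*Step 3. The errors.* For the analysis, replace $\zeta_n$ by an independent random sign whenever $X_n\notin B$. Let $Y_j$ be the iterate, and $\mathcal G_j$ the $\sigma$-field, at the start of round $j$. Let $Z_j\in\mathbb R^N$ be the vector of the differences $\zeta-\zeta'$ in that round. Then $\mathbb E[Z_j\mid\mathcal G_j]=0$ and $\mathbb E[|Z_j|^2\mid\mathcal G_j]\le K$.

For a unit vector $v$, the variable $v\cdot Z_j$ is the final value of a martingale. Each increment has $L^1$ norm at most twice that of the final value. So (E2) gives $\mathbb E[|v\cdot Z_j|\mid\mathcal G_j]\ge1/K$. By truncation and the Cauchy–Schwarz inequality, there is $K_1=K_1(N,L,R)$ with

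$$\mathbb E\big[(v\cdot Z_j)^21_{\{|Z_j|\le K_1\}}\mid\mathcal G_j\big]\ge1/K_1 .$$

Put

$$Q_j=\tfrac12\kappa h^2\,Z_j\cdot\Gamma(Y_j)Z_j\,1_{\{|Z_j|\le K_1,\ Y_j\in B\}} .$$

We require $\kappa\sigma^2\ge2K_1$. Under (E2) we then have $\mathbb E[Q_j\mid\mathcal G_j]\ge\tau\operatorname{tr}\Gamma(Y_j)$ when $Y_j\in B$.

Consider the following quantities.

- The sum of $h^2(1+\zeta_n^2)$ over all second parts has mean at most $K\sigma^2T$.
- The martingales $\sum_jh1_{\{Y_j\in B\}}\nabla\Phi_i(Y_j)\cdot Z_j$, $i=1,2$, have variance at most $K\sigma^2T$.
- The martingale $\sum_j(Q_j-\mathbb E[Q_j\mid\mathcal G_j])$ has variance $O(\tau)$ for fixed $\kappa$.

Given $\eta$, take $\sigma$ small with $\sigma^2T\le\eta$, then $\kappa$ large, $\tau$ small and $\nu$ large. With probability at least $1-\varepsilon$, all these quantities stay below $\eta$ in absolute value, and all first parts begun in $B_{4R}$ obey the bounds of Step 2. We work on this event.

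For small $\eta$, a round begun in $B_{4R}$ stays within $\varepsilon$ of its starting point. So none of its errors is replaced. As long as the rounds begin in $B_{4R}$, (2.10) gives

$$Y_{j+1}=Y_j+v_j+r_j,\qquad v_j=\tau G(Y_j)+hZ_j,$$

with $\sum|r_j|\le K\eta$ and $\sum|v_j|^2\le K\eta+O(\tau)$.

Both functions $\Phi_i$ are $K$-Lipschitz on $B$ and satisfy

$$\Phi_i(Y_j+v_j)\le\Phi_i(Y_j)+\nabla\Phi_i(Y_j)\cdot v_j+|v_j|^2/2.$$

For $i=2$ and $|Z_j|\le K_1$, Taylor's formula improves this by $Q_j-O(\tau^{3/2})$. Therefore

$$\Phi_1(Y_{j+1})-\Phi_1(Y_j)\le\tau(\nabla\Phi_1\cdot G)(Y_j)+\vartheta_{1,j},$$

and, under (E2),

$$\Phi_2(Y_{j+1})-\Phi_2(Y_j)\le\tau(\nabla\Phi_2\cdot G-\operatorname{tr}\Gamma)(Y_j)+\vartheta_{2,j}.$$

Any sum of consecutive $\vartheta_{i,j}$ is at most $K\eta+O(\tau^{1/2})$. We choose $\eta$ and $\tau$ so that this is at most $\varepsilon^2$.

*Step 4. Conclusion.* Call round $k$ *far* if $\operatorname{dist}(Y_k,C)\ge\varepsilon$. Given $j$, let $i\le j$ be the least index such that rounds $i,\dots,j-1$ are all far. Either $i=0$ or $\operatorname{dist}(Y_i,C)\le2\varepsilon$. By (2.7),

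$$\Phi_1(Y_j)\le\Phi_1(Y_i)-(j-i)\tau\varepsilon^2/2+\varepsilon^2. \tag{2.11}$$

Thus $\operatorname{dist}(Y_j,C)\le\operatorname{dist}(Y_i,C)+2\varepsilon$. Since $C\subset B_R$, induction shows that every $Y_j$ lies in $B_{4R}$.

For $j=J$ the case $i=0$ is impossible, because $\Phi_1(Y_0)\le2R^2$ and $T\varepsilon^2/2=5R^2$. Every point of $C$ is within $\Delta_\varepsilon$ of $\operatorname{conv}A$, so (2.5) holds for $S=\operatorname{conv}A$.

Now assume (E2), and that the iterates lie in $O_L$. Define far rounds using $A_\varepsilon$ in place of $C$. By (2.9), inequality (2.11) holds for $\Phi_2$. By (2.8),

$$\operatorname{dist}(Y_j,A_\varepsilon)^2\le\operatorname{dist}(Y_i,A)^2+4\varepsilon^2,$$

and again $i=0$ is impossible for $j=J$. If $i>0$, then $\operatorname{dist}(Y_i,A)\le\Delta_\varepsilon+2\varepsilon$. This gives (2.5) for $S=A$. $\square$

**Proof of Theorem 2** Suppose that stages $1,\dots,k-1$ have been chosen, with total length $n_k$. By Markov's inequality, applied to these finitely many steps, there is $R_k\ge k$ such that

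$$\mathbb P(|X_{n_k}|>R_k)\le10^{-k}$$

whenever $|X_0|\le k$ and (U1), (E1) hold with $L=k$. Let stage $k$ be given by Lemma 1 with $(L,R,\varepsilon)=(k,R_k,10^{-k})$. The resulting sequence has the stated summability.

Fix $U$, the errors and $X_0$. By (U2) and Theorem 1(a), $u_{x,d}\notin\mathcal D$ for all $x\in\operatorname{conv}A$ and all $d$. By compactness, a fixed neighbourhood $O$ of $\operatorname{conv}A$ lies in $O_k$ for all large $k$. In particular $U\in\mathcal U_k$ for all large $k$.

Apply Lemma 1 conditionally on $\mathcal F_{n_k}$. By the Borel–Cantelli lemma, its conclusions hold almost surely in all but finitely many stages. Also $\Delta_\varepsilon\to0$ as $\varepsilon\to0$. The second inequality in (2.5) gives convergence at the ends of the stages, and the first extends it to all $n$. This proves (i).

By (i), the iterates eventually stay in $O$. Under (E2) we may therefore repeat the argument with $S=A$, which proves (ii). $\square$

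**Remark 1.** Some nondegeneracy is needed in (ii). If $U(x)=\big||x|-1\big|$, $X_0=0$ and $\zeta_n=0$, then $X_n=0$ for every gain sequence. In the proof the errors serve only to break such ties. The barriers are crossed by the deterministic field $G$.

**Remark 2.** Condition (U2) arises because Theorem 1 treats one line at a time. It excludes $U(x)=|x|^2$, for instance, and we do not claim that it is necessary. It disappears for problems on bounded domains (Corollary 1).

### 2.4 Comparison with Simulated Annealing

Whether a choice of gains can be faster than annealing was also discussed in [4]. Near a nondegenerate minimum, annealing algorithms converge only at logarithmic rates [13, 18]. The classical Kiefer–Wolfowitz procedure attains the rate $n^{-1/3}$, but possibly at a wrong minimum. We now show that global convergence is compatible with nearly the classical rate.

For $n\ge2$ let $\alpha_n=(\log n)^3/n$. We call $(\alpha_n,\alpha_n^{1/6},d_n)$, with $d_n$ running cyclically through the coordinate vectors, the *classical sequence*. It satisfies (1.2).

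**Theorem 3** *Let $f\ge0$ be nondecreasing with $f(n)\to\infty$. One can insert triples into the classical sequence, at most $f(n)$ among the first $n$ terms, and find a set $\mathcal N\subset\mathbb N$ of density one, both depending only on $N$ and $f$, so that the following holds. Suppose that:*

- *$\nabla U$ is globally Lipschitz, $\liminf_{|x|\to\infty}U(x)/|x|>0$, and (U2) holds;*
- *$U$ has a unique global minimizer $x^*$, near which it is $C^3$ with positive definite Hessian;*
- *the errors are martingale differences with uniformly bounded conditional variance.*

*Then, from every starting point, $X_n\to x^*$ almost surely and*

$$X_n-x^*=O_{\mathbb P}(n^{-1/3}\log n)\qquad(n\to\infty,\ n\in\mathcal N).$$

**Proof** Put $V_n=U(X_n)-\min U$. Suppose that $\nabla U$ is $L$-Lipschitz, that $U(x)-\min U\ge|x|/L-L$, and that $|X_0|$ and the conditional variances are at most $L$. Then $|\nabla U(X_n)|^2\le2LV_n$, and the difference quotient has bias at most $Lc_n$.

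By Taylor's formula, any step satisfies $\mathbb EV_{n+1}\le C(1+\mathbb EV_n)$, with $C$ depending on $L$ and the triple used. A classical step with gain $\alpha$ satisfies

$$\mathbb EV_{n+1}\le(1+C_L\alpha^2)\,\mathbb EV_n+C_L\alpha^{4/3}.$$

Both $\sum\alpha_n^2$ and $\sum\alpha_n^{4/3}$ are finite. So, once stages $1,\dots,k-1$ are chosen, $\mathbb EV_n$ at the start of stage $k$ has a bound that does not depend on where the stages are inserted.

Taking $L=k$, we can therefore choose $R_k$ and stage $k$ as in the proof of Theorem 2, for all $k$, before fixing their positions. Insert stage $k$ just before the classical term of index $m_k$. Take $m_{k+1}\ge2m_k$, growing so fast that at most $\min(f(n),\sqrt n)$ of the first $n$ terms are inserted ones.

Now fix $U$. Since $\Delta_\varepsilon=O(\sqrt\varepsilon)$, stage $k$ satisfies (2.5) and ends within $\delta_k=C10^{-k/2}$ of $x^*$, except on an event of probability at most $2\cdot10^{-k}$, for large $k$.

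Cutting off the Taylor remainder gives a function $\tilde U$ that equals $U$ near $x^*$, has bounded second and third derivatives, and has Hessian at least $\lambda I$ for some $\lambda>0$. After stage $k$, run the classical steps for $\tilde U$ with the same errors. Denote the iterates by $x^*+y_n$, using the classical index $n$. For large $k$ they agree with the true iterates as long as $|y_n|$ stays below a small fixed number.

Over $N$ consecutive steps,

$$y_{n+N}=y_n-\alpha_n\nabla\tilde U(x^*+y_n)+M_n+r_n .$$

Here $M_n$ is conditionally centred, with conditional second moment $O(\alpha_n^{5/3})$. The term $r_n$ collects the bias, the variation of the gains and the motion during these steps. Its conditional $L^2$ norm is $o(\alpha_n)|y_n|+O(\alpha_n^{4/3})$. Hence, for large $n$,

$$\mathbb E\big[|y_{n+N}|^2\mid\text{past}\big]\le(1-\lambda\alpha_n)|y_n|^2+C\alpha_n^{5/3}. \tag{2.12}$$

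Condition on $|y_{m_k}|\le\delta_k$. The maximal inequality for supermartingales, applied in each residue class modulo $N$, gives

$$\mathbb P\Big(\max_{m_k\le n\le m_{k+1}}|y_n|>t\Big)\le Ct^{-2}\Big(\delta_k^2+\sum_{j\ge m_k}\alpha_j^{5/3}\Big).$$

This is summable in $k$ for every $t>0$. Together with (2.5), it proves almost sure convergence.

Since $\alpha_n/\alpha_{n+N}=1+o(\alpha_n)$, induction in (2.12) also gives, for some $c>0$,

$$\mathbb E|y_n|^2\le C\exp\Big(-c\sum_{j=m_k}^n\alpha_j\Big)+C\alpha_n^{2/3}.$$

If $(1+1/\log m_k)m_k\le n\le m_{k+1}$, the sum is at least $(\log n)^2/8$, and so $\mathbb E|y_n|^2=O(n^{-2/3}\log^2n)$. Let $\mathcal N$ consist of the positions of these terms in the full sequence. It has density one, and position and classical index are asymptotically equal. The excluded events have probability tending to zero, so the rate follows. $\square$

## 3 Applications to Statistical Procedures

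### 3.1 Regression Functions on a Bounded Domain

Let $F$ be a regression function that can be measured only on a known compact convex set $D$, and let $\pi$ be the projection onto $D$. Put

$$U(x)=F(\pi x)+|x-\pi x|.$$

A measurement of $U$ at $x$ is a measurement of $F$ at $\pi x$ plus a known number.

**Corollary 1** *Let $F$ be Lipschitz on $D$, and let the errors satisfy (E1). Suppose that $F$ has a unique global minimizer, or that (E2) holds. Then the procedure of Theorem 2, applied to $U$, converges almost surely to the set of global minimizers of $F$.*

**Proof** The function $U$ is Lipschitz and coercive, and it has the same global minimizers as $F$. $\square$

### 3.2 Errors of Unequal Variance

**Example 3.** The potential $U(x)=x^4/4+x^3/3-x^2$ used in [4] has its global minimum $-8/3$ at $-2$, and a local minimum $-5/12$ at $1$. Suppose that a measurement at $x$ has an independent centred normal error of variance $v(x)$, where $v=10$ for $x<0$ and $v=1$ for $x\ge0$.

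The corresponding diffusion model is $dx=-U'(x)\,dt+\sqrt{q\,v(x)}\,dB_t$. Its invariant density is proportional to

$$\frac1{v(x)}\exp\Big(-\frac2q\int_0^x\frac{U'(y)}{v(y)}\,dy\Big).$$

The integral equals $-4/15$ at $-2$ and $-5/12$ at $1$. So as the temperature $q$ tends to zero, the equilibrium concentrates at the wrong minimum.

The two minimum values of $U$ differ, so $U$ is not biquadratic. Conditions (U1), (U2) and (E1) therefore hold. With the gains of Theorem 2, which use no knowledge of $U$ or $v$, the iterates converge to $-2$ almost surely from every starting point.
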